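\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eest}{\varepsilon_{\mathrm{est}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{approx}}}
\newcommand{\efit}{\varepsilon_{\mathrm{fit}}}

\begin{document}

\title{\bf Model-based Mirror Ascent for Offline Reinforcement Learning: A Short Proof of the Suboptimality Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pessimistic model-based methods can learn a good policy from offline data that cover only part of the state-action space. For one such method, MoMA, \citet{hong2024} bound the suboptimality by the sum of a model error, a policy optimization error and a function approximation error. Their proof uses two simulation arguments, the performance difference lemma and an appeal to M-estimation theory. We give a self-contained proof consisting of two telescoping sums and a second-moment calculation. It applies to every mirror map they allow, and it reduces the model error from order $(1-\gamma)^{-3}$ to $(1-\gamma)^{-2}$ and the factor $|\mathcal A|$ to $\sqrt{|\mathcal A|}$. The regression errors can be truncated in the analysis at no cost, so finite function classes need neither a boundedness condition nor exponential concentration. We also make explicit a regression constant that the original statement suppresses, and show that it cannot be universal.
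\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset, in applications where new experiments are costly or unsafe \citep{levine2020}. Such data rarely cover every policy, and the usual goal is to compete with those that they do cover. Pessimism achieves this by judging a policy according to the least favorable explanation of the data. The explanation may be a value function \citep{xie2021,zanette2021,li2026} or a transition model \citep{uehara2022,rigter2022}.

MoMA, introduced by \citet{hong2024}, belongs to the second group. It alternates pessimistic evaluation over a confidence set of models with the regression-based mirror step of \citet{lan2022}, and so needs no parametric policy class. The proof of its main guarantee \citep[Theorem~1]{hong2024} moves the comparator policy into the pessimistic model, compares it there with the current policy, and then moves it back by means of an auxiliary decision process. This round trip lengthens the argument and costs a factor of the horizon. The remaining regression estimate is attributed to standard theory, with its conditions and constants left unspecified.

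This paper gives a shorter proof that also includes the regression estimate. First, we leave the comparator in the true environment and telescope the pessimistic value function along its trajectory. This removes the round trip. Second, we observe that the average regret at a state never exceeds the horizon, so large regression errors may be truncated. Truncated errors can be handled by computing two variances.

The first device is known: it is the identity behind the generalized performance difference lemmas of \citet{cai2020}, \citet{shani2020} and \citet{xie2021}, and its closest model-based form is due to \citet{vemula2023}. The one-step mirror ascent inequality is also standard \citep{chen1993,beck2003,lan2022}. What we add is the direct route to the MoMA bound, the truncation argument, and an example showing that the resulting dependence on the number of iterations is nearly sharp. Appendix~\ref{app:discussion} gives a detailed comparison.

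Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the bound and relates it to the original one, and Section~\ref{sec:conclusion} concludes. The entire proof of the bound is in Appendix~\ref{app:main}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Markov decision processes and offline RL:} Let $\mathcal S$ be a measurable state space and $\mathcal A=\{A_1,\dots,A_m\}$, $m\ge2$, the action space. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known, the initial distribution is $\mu_0$, and the discount factor is $\gamma\in[0,1)$. We write $H:=1/(1-\gamma)$. A policy $\pi$ assigns a probability vector $\pi(s)\in\Delta(\mathcal A)$ to each state. Under a transition model $P$, it has value functions $V_P^\pi(s)$ and $Q_P^\pi(s,a)$, both in $[0,H]$, and occupancy measure
\[
d_P^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr{}_{P,\pi}\big((s_k,a_k)\in\cdot\,\big),\qquad s_0\sim\mu_0 .
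\]
The same symbol denotes the state marginal. The expected return is $V_P^\pi:=\E_{\mu_0}V_P^\pi(s)=H\,\E_{d_P^\pi}r$. The true model is $P^*$, and the learner has a model class $\mathcal P$. We write $\|\cdot\|_{2,d}$ for the $L^2(d)$ norm. All functions and choices of minimizers are taken to be measurable.

\medskip
\noindent\textbf{Partial coverage:} Let $\rho$ be the state-action distribution of the offline data. For a comparator policy $\pi^\dagger$, put
\[
d^\dagger:=d_{P^*}^{\pi^\dagger},\qquad
C_{\pi^\dagger}:=\sup_{s,a}\frac{d^\dagger(s,a)}{\rho(s,a)},\qquad
\kappa:=\sup_s\frac{d^\dagger(s)}{\mu_0(s)},
\]
where the ratios are Radon--Nikodym derivatives. A bound containing an infinite coefficient is read as vacuous.

\section{Model-based mirror ascent for offline RL}
\label{sec:alg}

Algorithm~\ref{alg} restates Algorithm~2 of \citet{hong2024}. As in their theorem, an oracle performs the minimization over models. The value of the output is $V_{P^*}^{\widehat\pi}=T^{-1}\sum_{t<T}V_{P^*}^{\pi_t}$.

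\begin{algorithm}[ht]
\caption{MoMA with function approximation \citep{hong2024}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Step size $\eta$, confidence set $\mathcal P_{n,\alpha_n}$, function classes $\F_{t,i}$, integers $T$ and $N$.
\STATE {\bfseries Initialization:} $\pi_0(s)=\mathrm{Unif}(\mathcal A)$ for all $s$.
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE Choose the pessimistic model $P_t$ by \eqref{eq:pess}.
\STATE Fit $f_{t,1},\dots,f_{t,m}$ to simulated data by \eqref{eq:ls}, and define $\pi_{t+1}$ by \eqref{eq:update}.
\ENDFOR
\STATE {\bfseries Output:} $\widehat\pi\sim\mathrm{Unif}(\pi_0,\dots,\pi_{T-1})$.
\end{algorithmic}
\end{algorithm}

\subsection{Policy evaluation: the pessimistic model}

The confidence set $\mathcal P_{n,\alpha_n}$ consists of the models in $\mathcal P$ whose empirical loss on the $n$ offline transitions is within $\alpha_n$ of the minimum. Iteration $t$ selects
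\begin{equation}
\label{eq:pess}
P_t\in\operatorname*{arg\,min}_{P\in\mathcal P_{n,\alpha_n}}V_P^{\pi_t}.
\end{equation}
We abbreviate $V_t(s):=V_{P_t}^{\pi_t}(s)$, $Q_t:=Q_{P_t}^{\pi_t}$ and $d_t:=d_{P_t}^{\pi_t}$.

\subsection{Policy improvement: mirror ascent with function approximation}

Let $\omega:\Delta(\mathcal A)\to\mathbb R$ be convex, and differentiable at the iterates, as the algorithm requires. Its Bregman distance $D(p,p'):=\omega(p')-\omega(p)-\langle\nabla\omega(p),p'-p\rangle$ is assumed to be at least $\frac12\|p'-p\|^2$ in some norm. By equivalence of norms, and because a convex function on the simplex is largest at a vertex, there are constants $c_\omega>0$ and $D_0<\infty$ with
\[
D(p,p')\ge\frac{c_\omega}{2}\|p'-p\|_1^2,\qquad D(\mathrm{Unif}(\mathcal A),p')\le D_0 .
\]
For negative entropy one can take $c_\omega=1$ and $D_0=\log m$.

The regression target for action $A_i$ is the augmented action value
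\[
\widetilde Q_{t,i}(s):=Q_t(s,A_i)+\eta^{-1}\nabla\omega(\pi_t(s))_i .
\]
The algorithm draws $s_1,\dots,s_N$ independently from $d_t$. It forms a label $Y_{j,i}$ by replacing $Q_t(s_j,A_i)$ in this formula with the total reward of a fresh rollout of $\pi_t$ in $P_t$ from $(s_j,A_i)$. The rollout has an independent length $\tau\ge1$ with $\Pr(\tau>k)=\gamma^k$. Its total reward has mean $Q_t(s_j,A_i)$ and lies in $[0,\tau]$, and $\E\tau^2=(1+\gamma)H^2$. Hence, given everything before iteration $t$,
\begin{equation}
\label{eq:noise}
Y_{j,i}=\widetilde Q_{t,i}(s_j)+\xi_{j,i},\qquad
\E[\xi_{j,i}\mid s_j]=0,\qquad \E[\xi_{j,i}^2\mid s_j]\le2H^2 .
\end{equation}
With ties broken arbitrarily, the algorithm then sets
\begin{align}
f_{t,i}&\in\operatorname*{arg\,min}_{f\in\F_{t,i}}\ \sum_{j=1}^N\big(f(s_j)-Y_{j,i}\big)^2,\label{eq:ls}\\
\pi_{t+1}(s)&=\operatorname*{arg\,max}_{p\in\Delta(\mathcal A)}\Big\{\sum_{i=1}^m f_{t,i}(s)p_i-\eta^{-1}\omega(p)\Big\}.\label{eq:update}
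\end{align}

\section{Theoretical analysis}
\label{sec:theory}

We work under the conditions of \citet[Assumption~1]{hong2024}.

\begin{assumption}
\label{assump}
\leavevmode\\
(a) (Data generation). The offline transitions are i.i.d., with $(s,a)\sim\rho$ and $s'\sim P^*(\cdot\mid s,a)$.\\
(b) (Coverage). $C_{\pi^\dagger}<\infty$.\\
(c) (Realizability). $P^*\in\mathcal P$.\\
(d) (Confidence set). On an event $\mathcal G$ of high probability, $P^*\in\mathcal P_{n,\alpha_n}$ and
\[
\eest:=\sup_{P\in\mathcal P_{n,\alpha_n}}\E_{(s,a)\sim\rho}\|P(\cdot\mid s,a)-P^*(\cdot\mid s,a)\|_1\le\delta_n=o(1).
\]
\end{assumption}

Parts (a) and (c) matter only through (d). To describe the regression, let $e_{t,i}:=f_{t,i}-\widetilde Q_{t,i}$ be its error and $\bar e_{t,i}:=\min\{|e_{t,i}|,H\sqrt T\}$ its truncated error. Define
\[
\efit^2:=\frac1{Tm}\sum_{t,i}\|\bar e_{t,i}\|_{2,d_t}^2,\qquad
\eapp:=\sup_{P,\pi,t,i}\ \inf_{f\in\F_{t,i}}\|f-\widetilde Q_{t,i}\|_{2,d_P^\pi}.
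\]
The second quantity is the approximation error of \citet{hong2024}. Truncation is used only in the analysis and does not alter the algorithm.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assump} hold and let $\eta=(1-\gamma)\sqrt{2\log(m)/T}$. On $\mathcal G$, for arbitrary classes $\F_{t,i}$,
\begin{equation}
\label{eq:main}
V_{P^*}^{\pi^\dagger}-V_{P^*}^{\widehat\pi}\le
\underbrace{\frac{\gamma\,C_{\pi^\dagger}\,\eest}{2(1-\gamma)^2}}_{\mathrm{model\ error}}
+\underbrace{\frac{K_\omega}{(1-\gamma)^2\sqrt T}}_{\mathrm{policy\ optimization\ error}}
+\underbrace{\frac{\sqrt{2m\kappa}}{(1-\gamma)^{3/2}}\,\efit}_{\mathrm{function\ approximation\ error}},
\end{equation}
where $K_\omega:=D_0/\sqrt{2\log m}+\sqrt{2\log m}/(8c_\omega)$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:fit}
\efit\le\frac1{\sqrt\delta}\bigg(\eapp+4B\sqrt{\frac{\max_{t,i}|\F_{t,i}|}{N}}\bigg).
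\end{equation}
Here $|\cdot|$ is cardinality and $B=H\sqrt T$. One may instead take for $B$ any constant with
\begin{equation}
\label{eq:bounded}
B\ge H\qquad\text{and}\qquad \|f-\widetilde Q_{t,i}\|_\infty\le B\quad\text{for all $t$, $i$ and $f\in\F_{t,i}$.}
\end{equation}
\end{theorem}

For comparison, Theorem~1 of \citet{hong2024} says that, for every fixed $T$ and with high probability,
\begin{equation}
\label{eq:original}
V_{P^*}^{\pi^\dagger}-V_{P^*}^{\widehat\pi}\lesssim
\gamma(H^2+H^3)C_{\pi^\dagger}\eest+\frac{H^2}{\sqrt T}
+H^{3/2}m\sqrt\kappa\bigg(\eapp+\sqrt{\frac{\max_{t,i}|\F_{t,i}|}{N}}\bigg).
\end{equation}
Substituting \eqref{eq:fit} into \eqref{eq:main} gives this bound without the $H^3$ term and with $\sqrt m$ in place of $m$. Two constants are absorbed by $\lesssim$, in their proof as in ours. One comes from the mirror map; for negative entropy, $K_\omega\le\sqrt{\log m}$. The other comes from the regression and deserves comment.

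The original proof takes from M-estimation theory the estimate $\|e_{t,i}\|_{2,d_t}^2\le\eapp^2+c|\F_{t,i}|/N$, and specifies neither $c$ nor the measure of size. Since $\efit\le\max_{t,i}\|e_{t,i}\|_{2,d_t}$, inequality \eqref{eq:main} implies \eqref{eq:original}, with the same $c$, under every interpretation for which that estimate holds. We do not rely on the estimate, however. Inequality \eqref{eq:fit} supplies what is needed when size means cardinality, with no further assumption. Proposition~\ref{prop:entropy} does so for bounded classes when size means metric entropy, with logarithmic dependence on $1/\delta$. A factor such as $B$ is unavoidable: Proposition~\ref{prop:lower} shows that \eqref{eq:original} would be false with a universal constant.

\section{Conclusion}
\label{sec:conclusion}

The guarantee for MoMA follows from one telescoping sum along the comparator's trajectory, another along the iterations, and a variance bound for least squares. Two questions remain. The analysis still assumes an oracle for \eqref{eq:pess}, and so does not cover the primal-dual solver used in practice. It would also be useful to know whether another choice of simulated states can remove the coefficient $\kappa$.

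\begin{thebibliography}{99}

\bibitem[Alfano et~al.(2023)]{alfano2023}
Alfano, C., Yuan, R., and Rebeschini, P. (2023). A novel framework for policy mirror descent with general parameterization and linear convergence. arXiv:2301.13139.

\bibitem[Beck and Teboulle(2003)]{beck2003}
Beck, A. and Teboulle, M. (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. {\em Operations Research Letters}, 31(3):167--175.

\bibitem[Cai et~al.(2020)]{cai2020}
Cai, Q., Yang, Z., Jin, C., and Wang, Z. (2020). Provably efficient exploration in policy optimization. In {\em ICML}.

\bibitem[Chen and Teboulle(1993)]{chen1993}
Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. {\em SIAM Journal on Optimization}, 3(3):538--543.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
Even-Dar, E., Kakade, S.~M., and Mansour, Y. (2009). Online Markov decision processes. {\em Mathematics of Operations Research}, 34(3):726--736.

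\bibitem[Gy{\"o}rfi et~al.(2002)]{gyorfi2002}
Gy{\"o}rfi, L., Kohler, M., Krzy{\.z}ak, A., and Walk, H. (2002). {\em A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hong et~al.(2024)]{hong2024}
Hong, M., Zhang, Z., Wu, Y., and Xu, Y. (2024). MoMA: Model-based mirror ascent for offline reinforcement learning. {\em Transactions on Machine Learning Research}. Our numbering and comparisons refer to arXiv:2401.11380.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In {\em ICML}.

\bibitem[Lan(2022)]{lan2022}
Lan, G. (2022). Policy optimization over general state and action spaces. arXiv:2211.16715. Later versions are joint with C.~Ju.

\bibitem[Levine et~al.(2020)]{levine2020}
Levine, S., Kumar, A., Tucker, G., and Fu, J. (2020). Offline reinforcement learning: Tutorial, review, and perspectives on open problems. arXiv:2005.01643.

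\bibitem[Li et~al.(2026)]{li2026}
Li, X., Zhang, Y., and Jiang, N. (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

\bibitem[Rigter et~al.(2022)]{rigter2022}
Rigter, M., Lacerda, B., and Hawes, N. (2022). RAMBO-RL: Robust adversarial model-based offline reinforcement learning. In {\em NeurIPS}.

\bibitem[Shani et~al.(2020)]{shani2020}
Shani, L., Efroni, Y., Rosenberg, A., and Mannor, S. (2020). Optimistic policy optimization with bandit feedback. In {\em ICML}.

\bibitem[Uehara and Sun(2022)]{uehara2022}
Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. In {\em ICLR}.

\bibitem[Vemula et~al.(2023)]{vemula2023}
Vemula, A., Song, Y., Singh, A., Bagnell, J.~A., and Choudhury, S. (2023). The virtues of laziness in model-based RL: A unified objective and algorithms. In {\em ICML}. arXiv:2303.00694.

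\bibitem[Xie et~al.(2021)]{xie2021}
Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. In {\em NeurIPS}.

\bibitem[Zanette et~al.(2021)]{zanette2021}
Zanette, A., Wainwright, M.~J., and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. In {\em NeurIPS}.

\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

\section{Further discussions}
\label{app:discussion}

\subsection{Comparisons with existing works: the policy evaluation step}

The only earlier proof of \eqref{eq:original} that we know is that of \citet[Appendices E.1, E.2 and F]{hong2024}. It applies the simulation lemma to $V_{P^*}^{\pi^\dagger}-V_{P_t}^{\pi^\dagger}$ and the performance difference lemma to $V_{P_t}^{\pi^\dagger}-V_{P_t}^{\pi_t}$. The latter produces the measure $d_{P_t}^{\pi^\dagger}$, which changes with $t$ and prevents telescoping. A second simulation argument, with the advantage function as reward, restores $d^\dagger$ and introduces $H^3$. Step~1 of our proof replaces all three applications. Neither $V_{P_t}^{\pi^\dagger}$ nor $d_{P_t}^{\pi^\dagger}$ appears.

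The identity in Step~1 consists of the two comparator terms in Lemma~4.1 of \citet{vemula2023}. Pessimism makes their third term nonpositive, so it need not be expanded. The model-free counterpart appears in \citet{xie2021} and \citet[Section~3]{li2026}. Those two analyses of soft policy iteration use exact entropic updates and do not involve the regression \eqref{eq:ls}.

\subsection{Comparisons with existing works: the policy improvement step}

Bounding regret separately at each state goes back to \citet{evendar2009}, and the change of measure through $\mu_0$ to \citet{kakade2002}. The three-point inequality with a fitted target is used by \citet{lan2022}, \citet{alfano2023} and \citet{hong2024}, and we keep it.

The proofs differ in how they treat the fitted target. The usual oracle inequalities for least squares require an envelope or a moment condition on the class. Assumption~\ref{assump} provides neither, and under negative entropy the target contains the possibly unbounded term $\eta^{-1}\log\pi_t$. Passing from the empirical norm to the population norm after truncation is a classical technique \citep[Chapter~11]{gyorfi2002}, but there the estimator itself is truncated. Here the boundedness of the regret supplies the truncation.

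\section{Additional theoretical results}
\label{app:additional}

Neither result in this section is used to prove Theorem~\ref{thm:main}. The first is a standard oracle inequality, adapted to rollout labels. It covers infinite classes such as neural networks with bounded weights and inputs, provided the targets are bounded.

\begin{proposition}
\label{prop:entropy}
Suppose that \eqref{eq:bounded} holds and that each $\F_{t,i}$ contains an $\epsilon$-net in the supremum norm with at most $M$ elements, where $0\le\epsilon\le B$. With probability at least $1-\delta$,
\[
\efit^2\le8\eapp^2+160\Big(B\epsilon+\frac{B^2\log(3MTm/\delta)}{N}\Big).
\]
\end{proposition}

Taking $\epsilon=B/N$ in this proposition and applying \eqref{eq:main} gives \eqref{eq:original} with $\log M$ as the measure of size. The second result concerns the factor $B$.

\begin{proposition}
\label{prop:lower}
Let $N\ge2$ and $T=2N\lceil\log_2(2N^2)\rceil$. There is an instance satisfying Assumption~\ref{assump}, with negative entropy as mirror map, $\gamma=0$, $m=2$, $\kappa=1$, $\eest=0$, and fixed classes of two functions each, for which the following holds. Under a fixed tie-breaking rule, with probability at least $1-1/N$,
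\[
\eapp=0\qquad\text{and}\qquad V_{P^*}^{\pi^\dagger}-V_{P^*}^{\widehat\pi}\ge\frac18 .
\]
\end{proposition}

In these instances the coefficient of $\sqrt{\max_{t,i}|\F_{t,i}|/N}$ in \eqref{eq:original} must be at least of order $\sqrt N\asymp\sqrt{T/\log T}$. The dependence on $T$ in the choice $B=H\sqrt T$ is therefore optimal up to a factor $\sqrt{\log T}$.

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For a function $v$ with values in $[0,H]$ and probability measures $p,p'$, subtracting $H/2$ from $v$ shows that
\begin{equation}
\label{eq:holder}
|\E_pv-\E_{p'}v|\le\tfrac H2\|p-p'\|_1 .
\end{equation}

\noindent\textbf{Step 1: telescoping along the comparator's trajectory.}
Run $\pi^\dagger$ in $P^*$ and take expectations in $V_t(s_0)=\sum_{k\ge0}\gamma^k\{V_t(s_k)-\gamma V_t(s_{k+1})\}$. With $(Pv)(s,a):=\E_{s'\sim P(\cdot\mid s,a)}v(s')$, this gives $V_{P_t}^{\pi_t}=H\,\E_{d^\dagger}[V_t-\gamma P^*V_t]$. The Bellman equation in $P_t$ gives $V_{P^*}^{\pi^\dagger}=H\,\E_{d^\dagger}r=H\,\E_{d^\dagger}[Q_t-\gamma P_tV_t]$. On $\mathcal G$ we have $V_{P_t}^{\pi_t}\le V_{P^*}^{\pi_t}$ by \eqref{eq:pess}, so
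\begin{align}
V_{P^*}^{\pi^\dagger}-V_{P^*}^{\pi_t}
&\le H\,\E_{d^\dagger}[Q_t-V_t]+\gamma H\,\E_{d^\dagger}[(P^*-P_t)V_t]\notag\\
&\le H\,\E_{s\sim d^\dagger}\big\langle Q_t(s,\cdot),\pi^\dagger(s)-\pi_t(s)\big\rangle+\tfrac12\gamma H^2C_{\pi^\dagger}\eest .\label{eq:step1}
\end{align}
The last line uses \eqref{eq:holder} and $d^\dagger\le C_{\pi^\dagger}\rho$.

\medskip
\noindent\textbf{Step 2: telescoping along the iterations.}
Fix a state and omit it from the notation, so that $Q_t,f_t,e_t,\pi_t,\pi^\dagger$ are vectors in $\mathbb R^m$. Since $\eta f_t=\eta(Q_t+e_t)+\nabla\omega(\pi_t)$, the first-order condition for \eqref{eq:update} and the definition of $D$ give
\begin{align*}
\eta\langle Q_t+e_t,\pi^\dagger-\pi_{t+1}\rangle
&\le\langle\nabla\omega(\pi_{t+1})-\nabla\omega(\pi_t),\pi^\dagger-\pi_{t+1}\rangle\\
&=D(\pi_t,\pi^\dagger)-D(\pi_{t+1},\pi^\dagger)-D(\pi_t,\pi_{t+1}).
\end{align*}
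By \eqref{eq:holder}, the arithmetic--geometric mean inequality and strong convexity,
\[
\eta\langle Q_t,\pi_{t+1}-\pi_t\rangle\le\frac{\eta H}2\|\pi_{t+1}-\pi_t\|_1\le D(\pi_t,\pi_{t+1})+\frac{\eta^2H^2}{8c_\omega}.
\]
Add these inequalities, divide by $\eta$ and average over $t$. Two probability vectors are at Euclidean distance at most $\sqrt2$, so Cauchy--Schwarz yields
\begin{equation}
\label{eq:step2}
R:=\frac1T\sum_{t<T}\langle Q_t,\pi^\dagger-\pi_t\rangle
\le\underbrace{\frac{D_0}{\eta T}+\frac{\eta H^2}{8c_\omega}}_{=\,K_\omega H/\sqrt T}+\Big(\frac2T\sum_{t,i}e_{t,i}^2\Big)^{1/2}.
\end{equation}
This inequality remains true with $\bar e_{t,i}$ in place of $e_{t,i}$. Indeed, if truncation changes any term, the square root is still at least $\sqrt2H$, whereas $R\le H$.

Now integrate over $s\sim d^\dagger$. The $k=0$ term in the definition of $d_t$ shows that $\mu_0\le Hd_t$, so $d^\dagger\le\kappa Hd_t$ as measures on states. By Jensen's inequality,
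\[
\E_{d^\dagger}R\le\frac{K_\omega H}{\sqrt T}+\Big(\frac{2\kappa H}T\sum_{t,i}\|\bar e_{t,i}\|_{2,d_t}^2\Big)^{1/2}
=\frac{K_\omega H}{\sqrt T}+\sqrt{2m\kappa H}\,\efit .
\]
Averaging \eqref{eq:step1} over $t$ proves \eqref{eq:main}.

\medskip
\noindent\textbf{Step 3: the regression error.}
For \eqref{eq:fit} we may assume that the classes are finite. Fix $t,i$, drop these indices, and condition on everything before iteration $t$. Write $\|\cdot\|$ for $\|\cdot\|_{2,d_t}$, and $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the inner product and norm given by averaging over the sample. Let $\widehat f$ be the fit \eqref{eq:ls}, let $f^\circ$ minimize $\|f-\widetilde Q\|$ over $\F$, and let $w_f:=\min\{|f-\widetilde Q|,H\sqrt T\}\le B$. With $0/0=0$, define
\[
Z:=\max_{f\in\F}\frac{|\langle\xi,f-f^\circ\rangle_N|}{\|f-f^\circ\|_N},\qquad
W:=\max_{f\in\F}\big|\|w_f\|-\|w_f\|_N\big| .
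\]
Expanding $\|\widehat f-Y\|_N^2\le\|f^\circ-Y\|_N^2$ gives
\[
\|\widehat f-\widetilde Q\|_N^2-\|f^\circ-\widetilde Q\|_N^2\le2\langle\xi,\widehat f-f^\circ\rangle_N
\le2Z\big(\|\widehat f-\widetilde Q\|_N+\|f^\circ-\widetilde Q\|_N\big).
\]
Factoring the left side, we obtain
\begin{equation}
\label{eq:step3}
\|\bar e\|=\|w_{\widehat f}\|\le\|\widehat f-\widetilde Q\|_N+W\le\|f^\circ-\widetilde Q\|_N+2Z+W .
\end{equation}
Given the sampled states, the $\xi_j$ are independent. By \eqref{eq:noise}, each ratio in $Z$ therefore has second moment at most $2H^2/N$. Each term of $W$ vanishes almost surely if $\|w_f\|=0$. Otherwise, $|a-b|\le|a^2-b^2|/a$ for $a>0$ and $b\ge0$ shows that its second moment is at most $\operatorname{Var}(w_f^2)/(N\|w_f\|^2)\le B^2/N$. Bounding each maximum of squares by the sum gives
\[
\E Z^2\le2H^2|\F|/N,\qquad \E W^2\le B^2|\F|/N .
\]
Since $2\sqrt2H+B\le4B$, Minkowski's inequality in \eqref{eq:step3} yields
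\[
\big(\E\|\bar e\|^2\big)^{1/2}\le\|f^\circ-\widetilde Q\|+4B\sqrt{|\F|/N}=:b_{t,i}.
\]
Each $b_{t,i}$ is determined by the past. Removing the conditioning, we find that the average of $\|\bar e_{t,i}\|_{2,d_t}^2/b_{t,i}^2$ over $t,i$ has mean at most one. By Markov's inequality, $\efit^2\le\max_{t,i}b_{t,i}^2/\delta$ with probability at least $1-\delta$. As $\|f^\circ-\widetilde Q\|\le\eapp$, this proves \eqref{eq:fit}.
\end{proof}

For exact mirror ascent, $e_{t,i}\equiv0$ in \eqref{eq:step2}. Steps~1 and~2 then give \eqref{eq:main} without its last term and with no condition on $\kappa$, which is the case treated in Theorem~2 of \citet{hong2024}.

\subsection{Proof of Proposition~\ref{prop:entropy}}

\begin{proof}
Fix $t,i$ and condition as in Step~3. The total reward $q$ of a rollout from $s$ satisfies $\E[q^k\mid s]\le\E[\tau(\tau+1)\cdots(\tau+k-1)]=k!H^k$. For $|\theta|\le1/(2H)$, the exponential series gives $\E[e^{\theta q}\mid s]\le1+\theta\E[q\mid s]+2\theta^2H^2$, and hence
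\begin{equation}
\label{eq:mgf}
\E[e^{\theta\xi}\mid s]\le e^{2\theta^2H^2}.
\end{equation}
Put $u_f:=f-\widetilde Q$ and $\ell_f:=u_f^2-2u_f\xi$, so that $\widehat f$ minimizes the sample mean $\widehat\ell_f$ of $\ell_f$. Let $\lambda:=1/(16B^2)$ and $x:=\log(3MTm/\delta)$. By \eqref{eq:mgf} and $\lambda u_f^2\le1/16$,
\[
\E[e^{\lambda\ell_f}\mid s]\le e^{3\lambda u_f^2/2}\le1+2\lambda u_f^2,\qquad
\E[e^{-\lambda\ell_f}\mid s]\le e^{-\lambda u_f^2/2}\le1-\tfrac14\lambda u_f^2 .
\]
Also $\E e^{|\xi|/(2H)}\le2e^{1/2}\le e^2$. By Chernoff's bound, outside an event of probability $(2M+1)e^{-x}\le\delta/(Tm)$, every $f$ in the net satisfies
\[
\tfrac14\|u_f\|^2-\frac{16B^2x}N\le\widehat\ell_f\le2\|u_f\|^2+\frac{16B^2x}N,
\]
and $N^{-1}\sum_j|\xi_j|\le4H+2Hx/N$.

Replacing any $f\in\F$ by its neighbor in the net changes $\|u_f\|^2$ by at most $2B\epsilon$. It changes $\widehat\ell_f$ by at most $2\epsilon(B+N^{-1}\sum_j|\xi_j|)\le10B\epsilon+4B^2x/N$. With $\Gamma:=20(B\epsilon+B^2x/N)$, it follows that for every $f\in\F$,
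\[
\tfrac14\|u_{\widehat f}\|^2-\Gamma\le\widehat\ell_{\widehat f}\le\widehat\ell_f\le2\|u_f\|^2+\Gamma .
\]
Take the infimum over $f$ and a union bound over $t,i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $\mathcal S=[0,1)$ and $\mathcal P=\{P^*\}$, with $\mu_0$ and $\rho$ uniform. Set $r(s,A_1)=1$ and $r(s,A_2)=0$, and let $\pi^\dagger$ always choose $A_1$. Because $\gamma=0$, every state occupancy is $\mu_0$ and the labels are exact.

Encode a policy by $z=\eta^{-1}\log(\pi_1/\pi_2)$, where $\pi_1,\pi_2$ here denote its two action probabilities, and let $z_t$ encode the $t$-th iterate. Then $\widetilde Q_{t,i}=G_i(z_t)$ for strictly monotone functions $G_1,G_2$ with $G_1(z)-G_2(z)=z+1$. If the fitted pair is $(G_1(z),G_2(z))$, the next policy is thus $z+1$.

Split the iterations into $2N$ consecutive blocks of length $J=\lceil\log_2(2N^2)\rceil$, and define
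\[
z_t^k(s):=t-T\,\mathbf 1\{s<k/(2N)\},\qquad k=0,\dots,2N .
\]
In block $k\ge1$ use $\F_{t,i}=\{G_i(z_t^{k-1}),G_i(z_t^k)\}$, and break ties in favor of the second function. Initially $z_0=z_0^0$.

Within block $k$, if $z_t=z_t^k$ then $z_{t+1}=z_{t+1}^k$. If $z_t=z_t^{k-1}$, then $z_{t+1}=z_{t+1}^k$ when the sample misses the interval $[\frac{k-1}{2N},\frac k{2N})$, and $z_{t+1}=z_{t+1}^{k-1}$ otherwise. A miss has probability $(1-\frac1{2N})^N\ge\frac12$. So, with probability at least $1-2N2^{-J}\ge1-1/N$, the superscript advances in every block.

On this event every target belongs to its class, so $\eapp=0$. Throughout block $k$ we have $z_t\le0$ on $[0,\frac{k-1}{2N})$, where the policy therefore chooses $A_2$ with probability at least $\frac12$. Consequently
\[
V_{P^*}^{\pi^\dagger}-V_{P^*}^{\widehat\pi}\ge\frac1{2N}\sum_{k=1}^{2N}\frac{k-1}{4N}=\frac{2N-1}{8N}\ge\frac18 .\qedhere
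\]
\end{proof}

\end{document}
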